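\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Law}{\mathcal L}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{How Much Can Heteroskedasticity Matter?\\
\large Entropy Budgets for Regression with Gaussian and Log-Sobolev Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heteroskedasticity can invalidate classical inference on one regression contrast and leave another untouched. This paper bounds its total effect over all contrasts. The bounds are governed by the Theil index $H$ of the error variances, which never exceeds $\log n$. Our main result concerns Gaussian regressors, in any number, and conditionally Gaussian errors. If the variance function, divided by its mean, is bounded below and has bounded second moment, then the law of $(X'X,X'y,y'y)$ has bounded relative entropy with respect to its homoskedastic law. No smoothness, sparsity or index structure is required. Hence every statement about these statistics that holds with probability tending to one under homoskedasticity remains true. For Gaussian regressors and errors that are only sign-symmetric, the whole vector of standardized estimates lies within mean squared distance $O(\log n)$ of a vector with the textbook law. For well-conditioned log-Sobolev designs, weakly correlated contrasts and variance profiles with no dominant observation, at most $O((1+H)/\epsilon^2)$ classical standard errors have relative error above $\epsilon$. An example shows that the orders $H$ and $\log n$ cannot be improved.
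\end{abstract}

\section{Introduction}

\citet{Hounyo2026} observes that heteroskedasticity matters for a contrast $a'\beta$ to the extent that the error variances are correlated with the directional leverages of that contrast. This explains why robust and classical standard errors agree in some rows of a regression table and disagree in others. It leaves open a question about the table as a whole. A regression with $k$ regressors has $n$ free error variances. Can they be aligned with all $k$ coefficients at once? Can they change the behavior of procedures that use many coefficients together, such as variable selection and multiple testing?

We show that for an important class of designs there is a budget. Aligning the variances with one contrast uses up a fixed amount of their entropy, and only a limited amount is available, however many regressors there are. For Gaussian regressors, the budget limits the distortion of the entire joint distribution of the regression output.

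\paragraph{The main result.}
Let $p_i=\sigma_i^2/\sum_j\sigma_j^2$ be the variance shares, and let
\[
H=\sum_{i=1}^np_i\log(np_i)\in[0,\log n]
\]
be their Theil index. Suppose the regressors are Gaussian and the errors are conditionally independent and Gaussian. The variances may be arbitrary functions of the whole design matrix, subject to $\sigma_i^2\ge c\bar\sigma^2$, where $\bar\sigma^2$ is their average. Let $P$ be the joint law of $X'X$ and all classical $t$- and $F$-statistics centered at the true parameter, and let $P_0$ be its law under homoskedasticity. Theorem~\ref{thm:entropy} gives the relative entropy bound
\[
D(P\|P_0)\le C(c)\,(1+\E H)\qquad\text{for all }k<n .
\]
A second version covers $(X'X,X'y,y'y)$ and allows $k>n$, at the cost of a moment condition on the variances. In contrast, the relative entropy between the two laws of the raw data is typically of order $n$.

\paragraph{Implications for classical inference.}
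Least squares, ridge regression, the lasso, best subset selection and the Benjamini--Hochberg procedure with classical $p$-values all depend on the data only through $(X'X,X'y,y'y)$. Much is known about their limiting loss and false discovery proportions in the homoskedastic Gaussian model. Corollary~\ref{cor:transfer} carries every such convergence-in-probability result over to any variance function that, relative to its mean, is bounded below and has bounded second moment. Limits in distribution do not carry over in general, since a single $t$-test can fail. Corollary~\ref{cor:size} bounds how many can fail.

\paragraph{Contributions and scope.}
There are three budgets. Theorem~\ref{thm:se} concerns standard errors and allows non-Gaussian regressors that satisfy a log-Sobolev inequality. Theorem~\ref{thm:coupling} concerns the whole vector of estimates. It requires a rotation-invariant design and symmetric errors, but no moments. Theorem~\ref{thm:entropy} is the relative entropy bound. Proposition~\ref{prop:sharp} gives matching lower bounds. Some restriction on the design is necessary, and ours exclude dummy regressors. We do not optimize constants.

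\paragraph{Related literature.}
One strand studies robust standard errors, from \citet{White1980} to the many-regressor theory of \citet{CJN2018}. The ratio of the robust to the classical variance is analyzed by \citet{Buja2019} in the population and by \citet{Hounyo2026} for a fixed design. These analyses proceed one contrast at a time. We bound the ratios jointly, uniformly over variance profiles.

A second strand derives robustness from the design. With Gaussian regressors, the overall $F$-test is exact for any error distribution, provided that the errors are independent of the regressors. For this phenomenon and its developments see \citet{BoxWatson1962}, \citet{DD2024} and \citet{Xia2026}. Variances that depend on the regressors violate independence, and our results measure how much of the conclusion survives.

A third strand lets the errors depend on Gaussian regressors through a single index. \citet{Brillinger1983}, \citet{PV2016} and \citet{TAH2015} show that least squares and certain convex estimators then behave much as they do with independent noise. This is the closest precedent for Corollary~\ref{cor:transfer}. Those papers also allow a nonlinear mean. We keep the mean linear, drop the index structure, and cover every procedure based on $(X'X,X'y,y'y)$.

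Several of our tools are borrowed. Theorem~\ref{thm:se} is in the spirit of the lemma of \citet{Chang2002}, by which a density of small entropy has few large independent Fourier coefficients. Sequential transport couplings go back to \citet{Marton1996} and \citet{Talagrand1996}. Charging an adaptive choice for the information it uses is an idea of \citet{RZ2016}, and \citet{AAV2018} apply it scale by scale. To our knowledge, the coupling in Proposition~\ref{prop:core} and its consequences are new.

Section~\ref{sec:setup} fixes notation. Sections~\ref{sec:se} and~\ref{sec:output} state the budgets, Section~\ref{sec:inference} applies them, and Section~\ref{sec:sharp} establishes sharpness. Section~\ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

\section{Relevance Ratios and the Entropy of the Variance Profile}
\label{sec:setup}

The model is $y=X\beta+u$, where $X$ is $n\times k$ with rows $x_i'$ and $n\ge3$. When the conditional variances exist, write $\sigma_i^2=\Var(u_i\mid X)$. Define $\bar\sigma^2$, $p_i$ and $H$ as in the Introduction, and put $p_{\max}=\max_ip_i$.

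If $X$ has full column rank, the directional leverage of \citet{Hounyo2026} is $\ell_i(a)=\{a'(X'X)^{-1}x_i\}^2$. The relevance ratio and the standard-error inflation factor are
\begin{equation}
R(a)=\frac{n\sum_ip_i\ell_i(a)}{\sum_i\ell_i(a)},\qquad S(a)=\sqrt{R(a)}.
\label{eq:R}
\end{equation}
With uncorrelated errors, $S(a)$ is the true conditional standard deviation of $a'\hat\beta$ divided by its classical value.

The index $H$ \citep{Theil1967} vanishes under homoskedasticity and equals $\log(n/m)$ when the variance is spread evenly over $m$ observations. We also use the realized index
\[
H_u=\sum_{i=1}^nv_i^2\log(nv_i^2)\in[0,\log n],\qquad v=u/\|u\|,
\]
which is defined even when the errors have no moments. Since $x\log x\ge-1/e$, replacing $\log$ by $\log_+=\max(\log,0)$ increases either index by at most $1/e$.

Throughout, $C$ is a universal constant that may change from line to line. We write $\Law$ for the law of a random variable, $D(\cdot\|\cdot)$ for relative entropy, and $\omega$ for the uniform law on the unit sphere of $\R^n$. The quadratic Wasserstein distance $W$ is taken in the Euclidean norm for vectors and the Frobenius norm for matrices. We use four known facts.
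\begin{enumerate}
\item[(F1)] Suppose a law satisfies the log-Sobolev inequality $\operatorname{Ent}(f^2)\le2\kappa\E\|\nabla f\|^2$. Then so do its product powers, and every $1$-Lipschitz $f$ has $\Var f\le\kappa$ and $\Prob(f>\E f+t)\le e^{-t^2/(2\kappa)}$ \citep[Chapter~5]{Ledoux2001}.
\item[(F2)] The inequality $W^2(\mu,\lambda)\le2D(\mu\|\lambda)/\varrho$ holds for all $\mu$ in three cases: $\lambda$ is standard Gaussian and $\varrho=1$ \citep{Talagrand1996}; $\lambda=\omega$ and $\varrho=n-2$; $\lambda$ is Haar measure on $SO(d)$, $d\ge3$, and $\varrho=(d-2)/4$. The last two follow from \citet{OV2000}, since $\varrho$ is the Ricci curvature \citep[Chapter~5]{Meckes2019}.
\item[(F3)] $D\{\mu*N(0,tI)\,\|\,\nu*N(0,tI)\}\le W^2(\mu,\nu)/(2t)$. This follows from the joint convexity of $D$, applied to an optimal coupling.
\item[(F4)] If unit vectors $b_j$ satisfy $\sum_jb_jb_j'\preceq\Lambda I$, then every random vector $\xi$ satisfies $\sum_jD\{\Law(b_j'\xi)\|N(0,1)\}\le\Lambda D\{\Law(\xi)\|N(0,I)\}$. This is the entropy form of the geometric Brascamp--Lieb inequality \citep{CCE2009}.
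\end{enumerate}

\section{A Budget for Standard Errors}
\label{sec:se}

\begin{assumption}[Log-Sobolev design]
\label{ass:lsi}
The rows are i.i.d., $\Gamma=\E x_ix_i'$ is nonsingular, and the law of $\Gamma^{-1/2}x_i$ satisfies the log-Sobolev inequality with constant $\kappa$.
\end{assumption}

Gaussian regressors with any mean and nonsingular covariance satisfy this with $\kappa=1$. Independent uniform regressors satisfy it with a universal $\kappa$. An intercept may be included.

For $b\ge1$, let $\mathcal E_b$ be the event $b^{-1}\Gamma\preceq X'X/n\preceq b\Gamma$. For Gaussian regressors with $k/n\le\gamma<1$, its probability tends to one for a suitable $b=b(\gamma)$. Fix nonzero contrasts $a_1,\dots,a_d$, and let $\Lambda$ be the largest eigenvalue of the correlation matrix obtained from $(a_i'\Gamma^{-1}a_j)_{i,j}$. This number accounts for contrasts that nearly duplicate one another.

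\begin{theorem}[Standard-error budget]
\label{thm:se}
Let Assumption~\ref{ass:lsi} hold. With probability at least $\Prob(\mathcal E_b)-1/n$, simultaneously for every variance profile and every nonempty $J\subseteq\{1,\dots,d\}$,
\begin{equation}
\sum_{j\in J}\{S(a_j)-1\}^2\le C_1\Bigl\{1+H+p_{\max}|J|\log\frac{ed}{|J|}\Bigr\},\qquad C_1=C\kappa b^3\Lambda .
\label{eq:se}
\end{equation}
In particular, every profile with $C_1p_{\max}\log(ed)\le\epsilon^2/2$ satisfies
\[
\#\{j:|S(a_j)-1|>\epsilon\}\le2C_1(1+H)/\epsilon^2 .
\]
\end{theorem}

\begin{proof}
Put $Z=X\Gamma^{-1/2}/\sqrt n$, and let $b_j$ be the unit vector along $\Gamma^{-1/2}a_j$. Obtain $F(Z)$ by applying $s\mapsto\min(bs,1/s)$ to the singular values of $Z$. The map $F$ commutes with row permutations and equals $Z(Z'Z)^{-1}$ on $\mathcal E_b$. It is $b$-Lipschitz in the Frobenius norm. Indeed, a scalar function applied to symmetric matrices keeps its Lipschitz constant in that norm, and we may apply the odd extension of our function to the symmetric dilation of $Z$.

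Let $q_j=F(Z)b_j$. For a set $A$ of $m\ge1$ observations, define
\[
g_{jA}=\|(q_j)_A\|-\sqrt{m/n}\,\|q_j\|.
\]
By exchangeability of the rows, the two terms have the same second moment, say $\mu^2$. By (F1), each has variance at most $\delta=\kappa b^2/n$. A nonnegative $Y$ with $\E Y^2=\mu^2$ satisfies $\E(Y-\mu)^2=2\mu(\mu-\E Y)\le2\Var Y$. Hence $\E g_{jA}^2\le8\delta$.

The function $f_{JA}=(\sum_{j\in J}g_{jA}^2)^{1/2}$ is $2b\sqrt\Lambda$-Lipschitz in $Z$. Therefore (F1) gives
\[
\Prob\{f_{JA}>\sqrt{8\delta|J|}+\sqrt{8\delta\Lambda t}\}\le e^{-t}.
\]
Take $t=3m\log(en/m)+2|J|\log(ed/|J|)$. Since $\binom nm\le(en/m)^m$ and $m\log(en/m)\ge\log(en)$, these probabilities sum over all $A$ and $J$ to at most $1/n$.

Work on $\mathcal E_b$ and outside these exceptional events. Then $\|q_j\|^2\ge1/b$. If $p$ is uniform on $A$, we have $S(a_j)-1=\sqrt{n/m}\,g_{jA}/\|q_j\|$, and so
\begin{equation}
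\sum_{j\in J}\{S(a_j)-1\}^2\le C\kappa b^3\Lambda\Bigl\{\log\frac{en}m+\frac{|J|}m\log\frac{ed}{|J|}\Bigr\}.
\label{eq:flat}
\end{equation}

Now order a general profile as $p_{(1)}\ge\dots\ge p_{(n)}\ge p_{(n+1)}=0$. It is a mixture, with weights $\lambda_m=m(p_{(m)}-p_{(m+1)})$, of the uniform profiles on its $m$ largest entries. By \eqref{eq:R}, $R(a)$ is linear in $p$, and $(\sqrt R-1)^2$ is convex in $R$. We may therefore average \eqref{eq:flat} with the weights $\lambda_m$. Clearly $\sum_m\lambda_m/m=p_{\max}$. Let $h$ be the density on $(0,1]$ that equals $np_{(m)}$ on $((m-1)/n,m/n]$. Summation by parts and the Gibbs variational inequality give
\[
\sum_m\lambda_m\log\frac{en}m=\int_0^1h(t)\log\frac1t\,dt\le2\int_0^1h\log h+2\log\int_0^1t^{-1/2}dt=2H+2\log2 .
\]
This proves \eqref{eq:se}. For the last claim, take $J=\{j:|S(a_j)-1|>\epsilon\}$.
\end{proof}

The profile may be chosen after seeing $X$, and $k$ may be proportional to $n$. Suppose $C_1$ and $\epsilon$ are fixed, $d\le n$, and $p_{\max}=o(1/\log n)$. Then at most $O(\log n)$ standard errors are affected by more than $\epsilon$, and only a bounded number if $H$ is bounded.

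\section{A Budget for the Whole Regression Output}
\label{sec:output}

Theorem~\ref{thm:se} controls marginal variances. It says nothing about the correlations among the estimates, or about contrasts selected using $y$. To control the joint law we assume more about the design.

\begin{assumption}[Rotation-invariant design]
\label{ass:rot}
$QX$ has the same law as $X$ for every $Q$ in the group $\mathbb G=\{Q\in SO(n):Q\one=\one\}$.
\end{assumption}

This holds for i.i.d.\ Gaussian rows with any mean and covariance, with or without an intercept. It places no restriction on $k$.

\begin{assumption}[Errors]
\label{ass:err}
Given $X$, the errors are independent and symmetric about zero, and each $\log|u_i|$ has a density bounded by a constant $L\ge1$.
\end{assumption}

Every symmetric unimodal density $f$ qualifies with $L=1$, because $2tf(t)\le1$ for $t>0$. Both the scale and the shape of each error may depend arbitrarily on $X$.

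\begin{theorem}[Coupling budget]
\label{thm:coupling}
Let Assumptions~\ref{ass:rot} and~\ref{ass:err} hold. One can construct $(X,u)$, a rotation $O\in\mathbb G$ and a vector $u^\circ$ on one probability space so that $X^\circ=O'X$ has the law of $X$, $u^\circ\sim N(0,I_n)$ is independent of $X^\circ$, and
\begin{equation}
n\,\E\Bigl\|\frac{O'u}{\|u\|}-\frac{u^\circ}{\|u^\circ\|}\Bigr\|^2\le C(1+\log L+\E H_u).
\label{eq:coupling}
\end{equation}
Suppose, in place of Assumption~\ref{ass:err}, only that $u\ne0$ and that its law given $X$ is invariant under coordinatewise sign changes. Then the same holds with right-hand side $C\log n$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:coupling}.
\end{proof}

Rotating the data leaves $(X'X,X'y,y'y)$ unchanged, and $(X^\circ,u^\circ)$ is a textbook homoskedastic regression. If $X$ has full column rank, define the standardized estimation error
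\begin{equation}
T=\sqrt n\,(X'X)^{1/2}(\hat\beta-\beta)/\|u\|,
\label{eq:T}
\end{equation}
and define $T^\circ$ in the same way from $(X^\circ,u^\circ)$. Then $\E\|T-T^\circ\|^2$ is at most the left side of \eqref{eq:coupling}, while $\E\|T^\circ\|^2=k$. Even the most extreme heteroskedasticity moves this $k$-dimensional vector by a total mean squared distance of only $O(\log n)$.

With Gaussian errors, closeness in distance can be strengthened to closeness in relative entropy, which controls discontinuous procedures as well.

\begin{theorem}[Relative entropy budget]
\label{thm:entropy}
Let Assumption~\ref{ass:rot} hold, and let $u\mid X\sim N(0,\diag(\sigma_i^2))$, where the $\sigma_i^2$ are arbitrary positive measurable functions of $X$. Let $\Law_s$ denote laws in the model with the same design and with $u\sim N(0,s^2I_n)$ independent of $X$. The following hold for all $n$, $k$ and $\beta$.

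\emph{(a)} With $\rho=\bar\sigma^2/\min_i\sigma_i^2$,
\[
D\Bigl\{\Law\Bigl(X'X,\frac{X'u}{\|u\|}\Bigr)\Bigm\|\Law_1\Bigl(X'X,\frac{X'u}{\|u\|}\Bigr)\Bigr\}\le K:=C\,\E\{\rho(1+H+\log\rho)\}.
\]

\emph{(b)} If $\min_i\sigma_i^2\ge cs^2$ almost surely for constants $s>0$ and $c\in(0,1]$, then
\begin{multline*}
D\{\Law(X'X,X'y,y'y)\,\|\,\Law_s(X'X,X'y,y'y)\}\\
\le\frac Cc\,\E\Bigl\{1+H+n\Bigl(\frac{\bar\sigma^2}{s^2}-1\Bigr)^2+\frac1n\sum_{i=1}^n\frac{\sigma_i^4}{s^4}\Bigr\}.
\end{multline*}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:entropy}.
\end{proof}

Every classical $t$- or $F$-statistic centered at the true parameter is a function of the pair in part (a). The extra terms in part (b) pay for fluctuations of $\|u\|$, which studentization removes. Both parts concern laws averaged over the design.

\begin{remark}[Why the budget does not grow with $k$]
Suppose all $|v_i|$ are of order $n^{-1/2}$. Under Assumption~\ref{ass:err}, these magnitudes carry $O(n)$ units of information about the orientation $O$ of the design. By (F2), a perturbation of $O$ with Frobenius norm $O(1)$ erases that information. Because the signs of the errors are random, such a perturbation moves $O'v$ by only $O(n^{-1/2})$. The main difficulty is to handle errors of many different magnitudes, since the small errors may carry much information about the regressors attached to the large ones. The proof reveals the errors in decreasing order of magnitude and couples each group before looking at the next.
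\end{remark}

\section{Implications for Classical Inference}
\label{sec:inference}

\begin{corollary}[Transfer principle]
\label{cor:transfer}
For each $n$, let the rows be i.i.d.\ Gaussian, possibly with an intercept. Given $X$, let the errors be independent $N(0,\sigma_n^2(x_i))$. Put $s_n^2=\E\sigma_n^2(x_1)>0$, and suppose that for fixed constants $c>0$ and $c'<\infty$,
\[
\sigma_n^2(\cdot)\ge cs_n^2,\qquad\E\sigma_n^4(x_1)\le c's_n^4 .
\]
The dimension, coefficients, regressor distribution and variance function may otherwise change arbitrarily with $n$. Let $B_n$ be events determined by $(X'X,X'y,y'y)$ and the model parameters. If $B_n$ has probability tending to zero in the homoskedastic model with variance $s_n^2$, then $\Prob(B_n)\to0$ in the heteroskedastic model.
\end{corollary}

\begin{proof}
Jensen's inequality gives $H\le\log(n^{-1}\sum_i\sigma_i^4/\bar\sigma^4)$, so $\E H\le\log(c'/c^2)$. The last two terms in Theorem~\ref{thm:entropy}(b) each have expectation at most $c'$. The relative entropy is therefore bounded by a constant $K'$. Let $\Prob_0$ denote the homoskedastic model. Data processing applied to the indicator of $B_n$ gives
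\[
\Prob(B_n)\le\frac{K'+\log2}{\log\{1/\Prob_0(B_n)\}}.\qedhere
\]
\end{proof}

For example, if the loss of a penalized least squares estimator converges in probability to a constant under homoskedasticity, it converges to the same constant under heteroskedasticity. The penalty need not be convex. Consistent model selection transfers in the same way, as does the statement that a false discovery proportion is at most $q+o_p(1)$. Tuning parameters must also depend on the data only through $(X'X,X'y,y'y)$, which admits generalized cross-validation but not sample splitting.

The next result concerns the actual sizes of individual tests in a finite sample.

\begin{corollary}[Total size distortion]
\label{cor:size}
In the setting of Theorem~\ref{thm:entropy}(a), let $X$ have rank $k<n$ almost surely. Let $\alpha_j$ be the probability that the classical $1-\alpha$ interval for $a_j'\beta$ misses, and let $t_\alpha$ be its Student critical value. Let $\widehat\Lambda$ be the largest eigenvalue of the correlation matrix obtained from $(a_i'(X'X)^{-1}a_j)_{i,j\le d}$. Then
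\[
\sum_{j=1}^d(\alpha_j-\alpha)^2\le K\Bigl(\E\widehat\Lambda+\frac{3t_\alpha^2d}{n-k}\Bigr).
\]
\end{corollary}

\begin{proof}
See Appendix~\ref{app:size}.
\end{proof}

If $\alpha$ is fixed and $\rho$, $\E\widehat\Lambda$ and $d/(n-k)$ are bounded, at most $O((1+\E H)/\epsilon^2)$ classical tests have a size error above $\epsilon$. No condition on $p_{\max}$ is needed here.

\section{Sharpness}
\label{sec:sharp}

\begin{proposition}[The budget can be spent]
\label{prop:sharp}
There is a universal $c_0>0$ with the following property. Let $1\le d=d_n\le(\log n)/10$, $k=d$, and let the rows be i.i.d.\ $N(0,I_d)$. There are conditionally independent Gaussian errors with $\rho\le2$, $\E H\le4d+o(1)$ and $dp_{\max}\to_p0$, such that:
\begin{enumerate}
\item[(i)] with probability tending to one, all $d$ coefficients have $S(a)\ge3/2$;
\item[(ii)] for large $n$, $W^2\{\Law(T),\Law(T^\circ)\}\ge c_0d$;
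\item[(iii)] for large $n$, the relative entropy in Theorem~\ref{thm:entropy}(a) is at least $c_0d/3$.
\end{enumerate}
\end{proposition}

\begin{proof}
Call an observation marked if all its $d$ regressors exceed $2$ in absolute value. This has probability $\pi\ge e^{-3.1d}\ge n^{-0.31}$. Let $N$ be the number of marked observations. Set $\sigma_i^2=1/2+n/(2N)$ if $i$ is marked and $\sigma_i^2=1/2$ otherwise. If $N=0$, set all variances to one.

Then $\bar\sigma^2=1$ and $\rho\le2$. When $N\ge1$, we have $p_{\max}\le1/N$ and $H\le\log(n/N)$. Since $\Prob(N<n\pi/2)\le e^{-n\pi/8}$, the claims about $\E H$ and $p_{\max}$ follow.

A marked row has independent symmetric coordinates. Chebyshev's inequality therefore gives $\|X'X/n-I\|_F\to_p0$ and $\|\sum_ip_ix_ix_i'-rI\|_F\to_p0$, where
\[
r=\tfrac12+\tfrac12\E(x_{11}^2\mid|x_{11}|>2)\ge\tfrac52 .
\]
This proves (i).

Next, $\Var(\|u\|^2/n\mid X)\le2p_{\max}\to_p0$. Thus $T_1\Rightarrow N(0,r)$, whereas $T_1^\circ\Rightarrow N(0,1)$. Put $\psi(t)=\min(|t|,1)$. The coordinates are exchangeable, so every coupling satisfies
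\[
\E\|T-T^\circ\|^2\ge d\{\E\psi(T_1)-\E\psi(T_1^\circ)\}^2 .
\]
The difference in braces has a positive limit, which proves (ii).

Finally, $T^\circ/\sqrt n$ has the law of a $d$-dimensional projection of $\omega$. Lift the density of $\Law(T)$ with respect to $\Law(T^\circ)$ to the sphere and apply (F2). This gives $W^2\{\Law(T),\Law(T^\circ)\}\le\frac{2n}{n-2}D\{\Law(T)\|\Law(T^\circ)\}$. Data processing yields (iii).
\end{proof}

Hence the linear dependence on the entropy in Theorems~\ref{thm:se}, \ref{thm:coupling} and~\ref{thm:entropy}(a) cannot be improved, and neither can the worst-case order $\log n$.

\begin{remark}[The role of the design]
Let $x_i=\zeta_iz_i$, where $z_i\sim N(0,I_k)$ and $\zeta_i$ is independent and uniform on $\{1,2\}$. Let $\sigma_i^2=\E(\zeta_i^2\mid x_i)$, so that $H\le\log4$. As $n\to\infty$ and then $k\to\infty$, every contrast has $R(a)\to\E\zeta^4/(\E\zeta^2)^2=1.36$, because $\|x_i\|^2/k$ reveals $\zeta_i$. A scale factor shared by the regressors therefore lets mild heteroskedasticity affect all coefficients at once.
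\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The contrast-specific view explains where heteroskedasticity matters. The results above bound how much it can matter in total. For the designs and error laws considered, the bound is set by the entropy of the variance profile and does not grow with the number of regressors.

For practice, this separates two uses of a regression. A researcher interested in one coefficient still needs a robust standard error, since the entire budget may be spent on that coefficient. In the Gaussian setting of Corollary~\ref{cor:transfer}, a researcher who relies on a limiting loss or false discovery proportion may keep the homoskedastic theory.

We have not shown that the relative entropy bound extends to non-Gaussian designs, or that the coupling extends to skewed errors. Both questions remain open here.

\appendix
\section{Proofs}

\subsection{A coupling on the sphere}

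\begin{proposition}
\label{prop:core}
Let $O$ be Haar distributed on $\mathbb G$ and measurable with respect to a $\sigma$-field $\mathcal G$. Given $\mathcal G$, let the $u_i$ be independent and symmetric, with each $\log|u_i|$ having density at most $L\ge1$. Put $v=u/\|u\|$. Let $B\in\sigma(\mathcal G,|u_1|,\dots,|u_n|)$ have probability $p>0$, and put $\eta=\log_+\{1/(np)\}$. Then
\[
nW^2\{\Law(O'v\mid B),\omega\}\le C\{1+\log L+\E(H_u\mid B)+\eta\}.
\]
\end{proposition}

Since $W\le2$, we may assume $n\ge64$. In the proof, expectations and laws are conditional on $B$ unless stated otherwise. Given $B$, the signs of the errors remain independent fair signs, independent of $\mathcal G$ and of the magnitudes. All auxiliary variables are drawn independently of everything else. Optimal couplings can be chosen measurably in their marginals \citep[Corollary~5.22]{Villani2009}.

\paragraph{Step 1: Passing to the full rotation group.}
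Let $e=\one/\sqrt n$ and draw $\tilde e\sim\omega$. Let $Q$ be the rotation in the plane of $e$ and $\tilde e$ with $Q\tilde e=e$. Unconditionally, the law of $OQ$ is invariant under left multiplication by $\mathbb G$, and $(OQ)'e=\tilde e$ is uniform. Hence $OQ$ is Haar on $SO(n)$.

The plane is spanned by $e$ and a uniform unit vector $f\perp e$, so
\[
\E\|Q'O'v-O'v\|^2\le4\E(e'v)^2+4\E(f'O'v)^2\le\frac4n+\frac4{n-1}.
\]
Here $\E(e'v)^2=1/n$ because the signs are random. After adding $\tilde e$ to $\mathcal G$, we may therefore assume that $O$ is unconditionally Haar on $SO(n)$.

\paragraph{Step 2: Levels.}
Let $U$ be uniform on $[0,1]$ and put $\tilde v=e^{-U/n}v$. For $1\le l\le l_*=\lceil2\log_2n\rceil$, define
\[
I_l=\{i:2^{-l}<\tilde v_i^2\le2^{1-l}\},\qquad n_l=|I_l|.
\]
Let $v^l$ agree with $\tilde v$ on $I_l$ and vanish elsewhere, and put $w_l=O'v^l$. The vectors $w_l$ are orthogonal. The coordinates of $\tilde v$ outside all levels have total square at most $1/n$, so
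\begin{equation}
\Bigl\|O'v-\sum_lw_l\Bigr\|\le\frac2{\sqrt n},\qquad0\le1-\sum_l\|v^l\|^2\le\frac3n .
\label{eq:remainder}
\end{equation}
Let $Y_l$ record the sets $I_1,\dots,I_l$ and the values $\log|\tilde v_i|$ on their union. Define
\[
\Delta_l=\E\bigl[\one\{n_l>0\}\,D\{\Law(O\mid Y_l)\,\|\,\mathrm{Haar}\}\bigr].
\]

\paragraph{Step 3: The information in the large errors.}
We show that
\begin{equation}
\sum_l2^{-l}\Delta_l\le C(1+\log L+\E H_u+\eta).
\label{eq:info}
\end{equation}
Fix a set $A$ of $m\ge1$ indices and an index $i_0\in A$. Before conditioning on $B$, and given $\mathcal G$, the differences $(\log|u_i|-\log|u_{i_0}|)_{i\in A\setminus\{i_0\}}$ have joint density at most $L^{m-1}$. Given $\mathcal G$ and $u$, the variable $\log|\tilde v_{i_0}|$ has density at most $n$. Thus $(\log|\tilde v_i|)_{i\in A}$ has density at most $nL^m$ given $\mathcal G$.

Equip the range of $Y_l$ with counting measure on the families of sets and Lebesgue measure on the log-magnitudes. After conditioning on $B$, the joint density of $(O,Y_l)$, relative to the product of Haar measure and this measure, is at most $nL^m/p$, where $m=n_1+\dots+n_l$. If $f_l$ is the marginal density of $Y_l$, it follows that
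\[
D\{\Law(O\mid Y_l)\,\|\,\mathrm{Haar}\}\le\log\frac{nL^m}{pf_l(Y_l)}.
\]
Compare $f_l$ with
\[
g_l=\prod_{j\le l}2^{-n_j-1}\binom n{n_j}^{-1}.
\]
Each log-magnitude ranges over an interval of length less than one, so $g_l$ integrates to at most one. Therefore $\E\log_+(g_l/f_l)\le\E(g_l/f_l)\le1$. Moreover,
\[
\log(1/g_l)\le l+\sum_{j\le l}n_j\log\frac{2en}{n_j},\qquad\log\frac np\le2\log n+\eta,
\]
and $\log n\le n_l\log(en/n_l)$ whenever $n_l>0$. Terms with $n_j=0$ are read as zero. Together these bounds give
\[
\Delta_l\le1+l+\eta+3\,\E\sum_{j\le l}n_j\log\frac{2eLn}{n_j}.
\]
Put $\pi_j=2^{-j}n_j$ and $t_j=2^{-j}n$, so that $\sum_j\pi_j\le1$. Summing over $l$,
\[
\sum_l2^{-l}\Delta_l\le3+\eta+6\log(2eL)+6\,\E\sum_j\pi_j\log\frac{t_j}{\pi_j}.
\]
Apply the inequality $\pi\log(1/\pi)\le\pi z+e^{-z}$ with $z=|\log t_j|$. Since $nv_i^2>t_j$ on $I_j$,
\begin{align*}
\sum_j\pi_j\log\frac{t_j}{\pi_j}&\le2\sum_j\pi_j\log_+t_j+\sum_j\min(t_j,1/t_j)\\
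&\le2\sum_iv_i^2\log_+(nv_i^2)+4\le2H_u+5 .
\end{align*}
This proves \eqref{eq:info}.

\paragraph{Step 4: Coupling one level.}
Let $\mathcal F_l=\sigma(Y_l;\,v^j,w_j,\ j<l)$ and $\mu_l=\Law(O\mid\mathcal F_l)$. Let $\lambda_l$ be the uniform law on
\[
\{\tilde O\in SO(n):\tilde O'v^j=w_j\text{ for all }j<l\}.
\]
This set is a coset isometric to $SO(d)$, with $d\ge n-l_*\ge n/2+2$. The signs of the earlier levels are independent of $O$ given $Y_l$. Under Haar measure, the conditional law of $O$ given $(O'v^j)_{j<l}$ is $\lambda_l$. The chain rule for relative entropy and (F2) therefore give
\[
\E[\one\{n_l>0\}W^2(\mu_l,\lambda_l)]\le\frac{16}n\E[\one\{n_l>0\}D(\mu_l\|\lambda_l)]\le\frac{16}n\Delta_l .
\]
For any matrix $A$ that is independent of the signs on $I_l$, averaging over those signs gives
\begin{equation}
\E_{\mathrm{signs}}\|Av^l\|^2\le2^{1-l}\|A\|_F^2 .
\label{eq:signs}
\end{equation}
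Let $\omega_l$ be the uniform law on the sphere of radius $\|v^l\|$ in $\{w_1,\dots,w_{l-1}\}^\perp$. If $\tilde O\sim\lambda_l$, then $\tilde O'v^l\sim\omega_l$. Take an optimal coupling $(O,\tilde O)$ of $\mu_l$ and $\lambda_l$, independent of the signs on $I_l$, and apply \eqref{eq:signs} with $A=(O-\tilde O)'$. We obtain
\begin{equation}
d_l^2:=\E\,W^2\{\Law(w_l\mid\mathcal F_l,v^l),\omega_l\}\le\frac{32}n\,2^{-l}\Delta_l .
\label{eq:level}
\end{equation}

The matrices $\tilde O$ were needed only for this bound and are now discarded. Use an optimal coupling of $\Law(w_l\mid\mathcal F_l,v^l)$ and $\omega_l$ to construct a vector $\tilde w_l$. We take it to be a function of the variables in $\mathcal F_l$, of $v^l$ and $w_l$, and of a fresh uniform variable $U_l$. Then $\E\|w_l-\tilde w_l\|^2=d_l^2$, and $\tilde w_l$ has law $\omega_l$ given $(\mathcal F_l,v^l,U_1,\dots,U_{l-1})$.

\paragraph{Step 5: Restoring orthogonality.}
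Let $Q_l$ be a rotation taking $w_l$ to $\tilde w_l$ that acts in a plane orthogonal to $w_1,\dots,w_{l-1}$. If $n_l=0$, let $Q_l=I$. Define
\[
\Pi_0=I,\qquad\Pi_l=Q_1\cdots Q_l,\qquad w_l^\circ=\Pi_{l-1}\tilde w_l .
\]
Since $Q_l$ fixes $w_j$ for $j<l$, we have $\Pi_lw_j=w_j^\circ$ for all $j\le l$. When $n_l>0$, we have $\|w_l\|^2>2^{-l}$, and so
\[
\|Q_l-I\|_F^2=\frac{2\|w_l-\tilde w_l\|^2}{\|w_l\|^2}\le2^{l+1}\|w_l-\tilde w_l\|^2 .
\]
Now write
\[
w_l^\circ-w_l=\Pi_{l-1}(\tilde w_l-w_l)+(\Pi_{l-1}-I)O'v^l .
\]
The matrix $(\Pi_{l-1}-I)O'$ is independent of the signs on $I_l$, and its Frobenius norm is at most $\sum_{j<l}\|Q_j-I\|_F$. By \eqref{eq:signs} and Minkowski's inequality,
\[
(\E\|w_l^\circ-w_l\|^2)^{1/2}\le d_l+2\sum_{j<l}2^{-(l-j)/2}d_j .
\]
Young's convolution inequality and \eqref{eq:level} then give
\begin{equation}
\sum_l\E\|w_l^\circ-w_l\|^2\le36\sum_ld_l^2\le\frac Cn\sum_l2^{-l}\Delta_l .
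\label{eq:total}
\end{equation}

\paragraph{Step 6: Assembling a uniform direction.}
Let $\varepsilon_1,\dots,\varepsilon_{l_*+1}$ be fresh fair signs, and put $r_l^2=1-\sum_{j<l}\|v^j\|^2$. Given all preceding variables, draw $w_{l_*+1}^\circ$ uniformly from the sphere of radius $r_{l_*+1}$ orthogonal to $w_1^\circ,\dots,w_{l_*}^\circ$. We claim that
\[
\theta^\circ=\sum_{l\le l_*+1}\varepsilon_lw_l^\circ\quad\text{has law }\omega .
\]
Let $\mathcal P_l=\sigma(\mathcal F_l,v^l;\,U_j,\varepsilon_j,\ j<l)$, where for $l=l_*+1$ we set $Y_l=Y_{l_*}$ and omit $v^l$. These $\sigma$-fields increase. Put $V_l=\{w_1^\circ,\dots,w_{l-1}^\circ\}^\perp$. The rotation $\Pi_{l-1}$ is $\mathcal P_l$-measurable and maps $\{w_1,\dots,w_{l-1}\}^\perp$ onto $V_l$. Thus, for $l\le l_*$ and given $\mathcal P_l$, the vector $\varepsilon_lw_l^\circ$ is uniform on the sphere of radius $\|v^l\|$ in $V_l$.

We show by backward induction that, given $\mathcal P_l$, the sum $\Theta_l=\sum_{j\ge l}\varepsilon_jw_j^\circ$ is uniform on the sphere of radius $r_l$ in $V_l$. This holds by construction for $l=l_*+1$. Suppose it holds for $l+1$. Then, given $\mathcal P_l$ and $\varepsilon_lw_l^\circ$, the vector $\Theta_{l+1}$ is uniform on the sphere of radius $r_{l+1}$ in $V_l\cap\{w_l^\circ\}^\perp$. The radius $r_{l+1}$ is $\mathcal P_l$-measurable. Hence the law of the pair $(\varepsilon_lw_l^\circ,\Theta_{l+1})$ given $\mathcal P_l$ is invariant under orthogonal maps of $V_l$. Its sum has norm $r_l$, which completes the induction. The case $l=1$ is the claim.

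Changing the sign of a whole level preserves the law of $(O,\tilde v)$. Therefore $\sum_{l\le l_*}\varepsilon_lw_l$ has the same law as $\sum_{l\le l_*}w_l$. Averaging over the $\varepsilon_l$ removes all cross terms, so by \eqref{eq:remainder},
\[
\E\Bigl\|\theta^\circ-\sum_{l\le l_*}\varepsilon_lw_l\Bigr\|^2\le\sum_{l\le l_*}\E\|w_l^\circ-w_l\|^2+\frac3n .
\]
Combining this with \eqref{eq:remainder}, \eqref{eq:info} and \eqref{eq:total} proves the proposition.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:coupling}}
\label{app:coupling}

Draw $X^\circ$ from the law of the design. Draw $O$ independently from Haar measure on $\mathbb G$, and put $X=OX^\circ$. By Assumption~\ref{ass:rot}, $X$ has the correct law. Draw $u$ from its conditional law given $X$. Apply Proposition~\ref{prop:core} conditionally on $X^\circ$, with $B$ the whole sample space. It gives a vector $\theta^\circ$ that has law $\omega$ given $X^\circ$ and satisfies the required bound. Put $u^\circ=\chi\theta^\circ$, where $\chi^2\sim\chi_n^2$ is independent.

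For the second statement, let $s_i$ be the sign of $u_i$, replaced by an independent fair sign if $u_i=0$. With independent uniform variables $U_i$ on $[0,1]$, put
\[
u_i^\sharp=s_i(|v_i|+1/n)e^{U_i/n}.
\]
Then $\|u^\sharp/\|u^\sharp\|-v\|\le2\|u^\sharp-v\|\le C/\sqrt n$. Conditionally on $X^\circ$, Proposition~\ref{prop:core} applies to $u^\sharp$ with $\mathcal G=\sigma(O,|u_1|,\dots,|u_n|)$ and $L=n$. Its realized index is at most $\log n$.\hfill$\square$

\subsection{The realized index of Gaussian errors}

\begin{lemma}
\label{lem:gauss}
If the $u_i$ are independent $N(0,\sigma_i^2)$ with fixed positive variances, then
\[
\E H_u\le C(1+H),\qquad\E(\|u\|^2H_u)\le n\bar\sigma^2(1+H).
\]
\end{lemma}

\begin{proof}
Write $u_i=\sigma_ig_i$ and $G=\sum_ip_ig_i^2$. Then $\|u\|^2=n\bar\sigma^2G$ and $v_i^2=p_ig_i^2/G$. We have
\[
\E(GH_u)=H+\E(g_1^2\log g_1^2)-\E(G\log G)\le H+1,
\]
which is the second bound.

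For the first, suppose $p_{\max}\ge1/8$. Then $H+1/e\ge\frac18\log_+(n/8)$, so $H_u\le\log n\le C(1+H)$. Suppose instead that $p_{\max}<1/8$. By concavity, $\log(1+2tp_j)\ge8p_j\log(1+t/4)$. Hence
\[
\frac{\E v_i^2}{p_i}\le\E\Bigl(\sum_{j\ne i}p_jg_j^2\Bigr)^{-1}=\int_0^\infty\prod_{j\ne i}(1+2tp_j)^{-1/2}dt\le\int_0^\infty(1+t/4)^{-7/2}dt<2 .
\]
Decompose $H_u=\sum_iv_i^2\log(np_i)+\sum_iv_i^2\log(v_i^2/p_i)$. The first sum has expectation at most $2(H+1/e)$. By Jensen's inequality, the second is at most
\[
\log\sum_ip_ig_i^4-2\log G\le\log\sum_ip_ig_i^4-2\sum_ip_i\log g_i^2,
\]
whose expectation is at most $\log3-2\E\log g_1^2<\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:entropy}}
\label{app:entropy}

Construct $(X^\circ,O,X,u)$ as in Appendix~\ref{app:coupling}, and put $z=O'u$. Then $X'X=X^{\circ\prime}X^\circ$, $X'u=X^{\circ\prime}z$ and $\|u\|=\|z\|$. By data processing, it suffices to bound the expected relative entropy of the conditional law of $z$, or of its direction, given $X^\circ$.

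\paragraph{Step 1: Removing an isotropic component.}
For part (a), divide $u$ by $\min_i\sigma_i$, which does not change its direction, and set $c=1$. For part (b), rescale so that $s=1$. In both cases $\sigma_i^2\ge c$. We may write $u=u^*+\sqrt{c/2}\,g$, where $g\sim N(0,I_n)$ is independent of $(X^\circ,O,u^*)$. Here $u^*$ is conditionally Gaussian with independent coordinates and variances $\sigma_i^2-c/2\in[\sigma_i^2/2,\sigma_i^2]$.

The variance shares of $u^*$ are at most $2p_i$, so their Theil index is at most $C(1+H)$. Put $r=\|u^*\|$ and $\theta=O'u^*/r$. Then
\begin{equation}
z=r\theta+\sqrt{c/2}\,O'g,
\label{eq:split}
\end{equation}
and $O'g\sim N(0,I_n)$ is independent of $(X^\circ,r,\theta)$.

\paragraph{Step 2: Proof of part (b).}
Let $b^2=1-c/2\ge1/2$. Proposition~\ref{prop:core} and Lemma~\ref{lem:gauss} give a vector $\theta^\circ$, with law $\omega$ given $X^\circ$, such that $n\E\|\theta-\theta^\circ\|^2\le C(1+\E H)$. With an independent $\chi^2\sim\chi_n^2$, the vector $b\chi\theta^\circ$ is $N(0,b^2I_n)$ given $X^\circ$, and
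\[
\|r\theta-b\chi\theta^\circ\|\le|r-b\sqrt n|+\sqrt n\|\theta-\theta^\circ\|+|\chi-\sqrt n| .
\]
We have $\E(\chi-\sqrt n)^2\le2$, and
\[
\E(r-b\sqrt n)^2\le\frac{\E(r^2-b^2n)^2}{b^2n}\le2n\E(\bar\sigma^2-1)^2+\frac4n\E\sum_i\sigma_i^4 .
\]
Apply (F3) to \eqref{eq:split} with $t=c/2$, conditionally on $X^\circ$. This bounds $\E D\{\Law(z\mid X^\circ)\|N(0,I_n)\}$ as claimed.

\paragraph{Step 3: Proof of part (a).}
Now $\bar\sigma^2=\rho\ge1$. The radius $r$ may fluctuate widely, so we condition on $N=\lceil r\rceil$. Put $\pi_m=\Prob(N=m\mid X^\circ)$. Apply Proposition~\ref{prop:core} to $u^*$, conditionally on $X^\circ$, with $B=\{N=m\}$ for each $m$ with $\pi_m>0$. This gives a vector $\theta^\circ$, with law $\omega$ given $(X^\circ,N)$, such that
\[
\E(N^2\|\theta-\theta^\circ\|^2)\le\frac Cn\Bigl\{\E N^2+\E(N^2H_{u^*})+\E\sum_{m\ge1}m^2\pi_m\log_+\frac1{n\pi_m}\Bigr\}.
\]
Since $N^2\le2+2r^2$ and $H_{u^*}\le\log n$, Lemma~\ref{lem:gauss} bounds the first two terms in braces by $Cn\E\{\rho(1+H)\}$.

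For the third term, use $\pi\log_+\{1/(n\pi)\}\le\pi t+e^{-t}/n$ with $t=2\log(1+m^2/n)$. This bounds it by
\[
2\,\E\{N^2\log(1+N^2/n)\}+\sum_{m\ge1}\frac1{1+m^2/n}\le Cn\,\E\{\rho\log(e\rho)\}.
\]
The last inequality holds because the series is at most $2\sqrt n$, and because $N^2/n\le2\rho(1+G)$ for a variable $G\ge0$ with $\E(G^2\mid X)\le3$. Since $|r-N|\le1$, we conclude that
\[
\E\|r\theta-N\theta^\circ\|^2\le C\,\E\{\rho(1+H+\log\rho)\}.
\]
Given $X^\circ$, the law of $N\theta^\circ$ is spherically symmetric. So is its convolution with $N(0,I_n/2)$, whose direction therefore has law $\omega$. By \eqref{eq:split}, (F3) and data processing,
\begin{equation}
\E K(X^\circ)\le K,\qquad\text{where }K(X^\circ)=D\{\Law(z/\|z\|\mid X^\circ)\,\|\,\omega\}.
\label{eq:conditional}
\end{equation}
This proves part (a).\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:size}}
\label{app:size}

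Condition on $X^\circ$, which determines $\widehat\Lambda$, and abbreviate $K(X^\circ)$ in \eqref{eq:conditional} to $K_0$. Put $\xi=\chi z/\|z\|$ with an independent $\chi^2\sim\chi_n^2$. Then $D\{\Law(\xi)\|N(0,I_n)\}=K_0$.

Let $M$ be the projection onto the orthogonal complement of the columns of $X^\circ$. Let $b_j$ be the unit vector along $X^\circ(X'X)^{-1}a_j$, so that $\sum_jb_jb_j'\preceq\widehat\Lambda I$. The $j$th interval misses on the event
\[
B_j=\{|b_j'\xi|>t_\alpha\|M\xi\|/\sqrt{n-k}\}.
\]
Under $N(0,I_n)$, its probability given $M\xi$ is $h(M\xi)=2\Phi(-t_\alpha\|M\xi\|/\sqrt{n-k})$, which has mean $\alpha$. Apply (F4) to the conditional law of $(I-M)\xi$ given $M\xi$. Pinsker's inequality, Jensen's inequality and the chain rule give
\[
\sum_j\{\Prob(B_j)-\E h(M\xi)\}^2\le\widehat\Lambda K_0/2 .
\]
The function $h$ has Lipschitz constant $t_\alpha\sqrt{2/\{\pi(n-k)\}}$. By (F2),
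\[
\{\E h(M\xi)-\alpha\}^2\le\frac{4t_\alpha^2K_0}{\pi(n-k)} .
\]
Hence $\sum_j\{\Prob(B_j\mid X^\circ)-\alpha\}^2\le K_0\{\widehat\Lambda+3t_\alpha^2d/(n-k)\}$. Take square roots and average over $X^\circ$. Minkowski's inequality, the Cauchy--Schwarz inequality and \eqref{eq:conditional} complete the proof.\hfill$\square$

\end{document}
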